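# ITERATION BOUNDS FOR ℓ₁ PENALTY INTERIOR-POINT METHODS: SLOW POLYNOMIAL EXAMPLES AND THE OPTIMAL EXPONENT FOR DESCENT SCHEMES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study how many iterations the ℓ₁ penalty interior-point method of Benson, Sen, and Shanno needs to reach a tolerance $\epsilon$. We take a common penalty parameter $d\ge1$, reduce the barrier parameter $\mu$ by a fixed factor, and solve each barrier problem to accuracy $\mu/10$. For every even $p\ge4$, we give a polynomial problem in two variables, with independent constraint gradients and an exact penalty, on which the method with its default constants needs $\Omega(d\,\epsilon^{-1+2/p})$ Newton steps. This holds for every line search and every starting point that does not already pass the stopping test. On a three-variable problem whose solution has no Lagrange multipliers, the bound becomes $\Omega(\epsilon^{-2+3/p})$. We then allow any inner iteration that satisfies a sufficient decrease condition in the barrier norm. Every such scheme needs $\Omega((d\,\epsilon^{-1+2/p})^{2/3})$ iterations on our examples. One of them needs only $O((d/\epsilon)^{2/3})$ iterations to reach an approximate first-order point of the penalty problem, for any real analytic data, provided that its iterates stay in a fixed ball.

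*Key words and phrases.* interior-point methods, penalty methods, lower bounds, degenerate problems.

## 1. INTRODUCTION

Relaxing all constraints with an ℓ₁ penalty removes several obstacles to proving that an interior-point method converges. The relaxed problem has an interior, and its multipliers are bounded. In [2], Benson, Sen, and Shanno combine this relaxation with the strictly feasible method of Chen and Goldfarb [4]. They prove global convergence when the primal iterates are bounded and the penalty is exact. They also show that solutions of the penalty problems approach strict minimizers at which the Karush-Kuhn-Tucker (KKT) conditions fail. Neither result has a rate. In their experiments, the method takes thousands of iterations on several small problems that LOQO [16] solves in a few dozen or fewer, and they conclude that the convergence guarantee costs efficiency.

The purpose of this paper is to prove such a cost and to determine how much of it a better inner iteration can remove. In the setting of Section 2 (a common penalty parameter $d\ge1$, a fixed barrier reduction factor, and inner tolerance $\mu/10$), we show the following.

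1. On a fixed two-variable problem of degree $p$, the method of [2] with its default constants needs $\Omega(d\,\epsilon^{-1+2/p})$ Newton steps, whatever the line search. A primal-dual method without relaxation needs $O(\log(1/\epsilon))$ steps from a suitable start.
2. On the same problem, Hessian shifts chosen with a safety margin cannot bring the count below a multiple of $(d\,\epsilon^{-1+2/p})^{2/3}$. Neither can any *descent scheme*, by which we mean a method whose steps decrease the barrier function in proportion to their squared barrier norm.
3. One descent scheme solves the penalty problem to first order in $O((d/\epsilon)^{2/3})$ iterations for all real analytic data, if its iterates stay in a fixed ball. Thus $2/3$ is the optimal exponent of $1/\epsilon$ for this class.
4. On a fixed problem with a nonKKT optimum, the complete method needs $\Omega(\epsilon^{-2+3/p})$ Newton steps to return a solution.

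Earlier negative results are of a different kind. In [17], Wächter and Biegler show that a class of infeasible interior-point methods can fail to converge, and relaxation is a remedy for that failure. In [14], Monteiro and Wright show that a lack of strict complementarity prevents superlinear convergence of standard methods, which leaves linear convergence possible. In [1], Allamigeon et al. obtain bounds exponential in the dimension for a family of linear programs. In [3], Cartis, Gould, and Toint show that Newton's method can need nearly $\epsilon^{-2}$ steps, using a function interpolated along one prescribed trajectory. Our examples are fixed polynomial problems, and the bounds hold for all trajectories. The observation that curvature forces a monotone method to take short steps is not ours; see Maratos [13] and Jarre [11].

The closest upper bounds are in [9] and [10]. In [10], Hinder and Ye find approximate Fritz John points under nonconvex constraints in $O(\epsilon^{-7/4})$ iterations. For convex problems with a strictly feasible point, the exponent $2/3$ appears in the preprint of [10] and, up to logarithms, for the line search method of Hamad and Hinder [9]. We obtain this exponent without convexity and prove it optimal among descent schemes. In exchange, we assume analytic data, our constant is not explicit, and our bound concerns the penalty problem.

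The next section describes the algorithms and the examples. Section 3 contains the lower bounds and Section 4 the upper bound. Section 5 treats nonKKT optima, and Section 6 gives the comparison with a method that does not relax the constraints.

## 2. THE PENALTY INTERIOR-POINT METHOD

Consider

$$\min_x\ f(x)\quad\text{s.t.}\quad r(x)\ge0, \tag{1}$$

where $r:\mathbb R^n\to\mathbb R^m$ has Jacobian $A(x)$ and each equality is written as two inequalities. With $e$ the vector of ones, the penalty problem is

$$\min_{x,\xi}\ f(x)+d\,e^T\xi\quad\text{s.t.}\quad s:=r(x)+\xi\ge0,\quad \xi\ge0. \tag{2}$$

We take a scalar $d\ge1$. This covers the implementation in [2], where all penalty parameters start at 100 and are increased together. The barrier function and the residual are

$$\rho(x,\xi)=f(x)+d\,e^T\xi-\mu\sum_i\log s_i-\mu\sum_i\log\xi_i, \tag{3}$$

$$\operatorname{res}(\mu)=\big\|\big(\nabla f-A^Tu,\ de-u-\psi,\ Us-\mu e,\ \Psi\xi-\mu e\big)\big\|. \tag{4}$$

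Here $u,\psi>0$ are multipliers, $U$ and $\Psi$ are the corresponding diagonal matrices, and norms are Euclidean.

**2.1. The algorithms.** Let $H=H(x,u)=\nabla^2f-\sum_iu_i\nabla^2r_i$. For a direction $\Delta=(\Delta x,\Delta\xi)$, write $\Delta s=A\Delta x+\Delta\xi$. The Newton system with shift $\delta\ge0$ is

$$\begin{aligned}(H+\delta I)\Delta x-A^Tv&=-\nabla f, & v+\lambda&=de,\\ s_iv_i+u_i\Delta s_i&=\mu, & \xi_i\lambda_i+\psi_i\Delta\xi_i&=\mu.\end{aligned} \tag{5}$$

Its solution satisfies $-\nabla\rho^T\Delta=M_\delta(\Delta)$, where

$$M_\delta(\Delta)=\Delta x^T(H+\delta I)\Delta x+\sum_i\Big(\frac{u_i}{s_i}\Delta s_i^2+\frac{\psi_i}{\xi_i}\Delta\xi_i^2\Big). \tag{6}$$

The new point is $(x,\xi)+\alpha\Delta$, and a superscript $+$ denotes new values. The steplength is any $\alpha\in(0,1]$ with

$$s^+>0,\qquad \xi^+>0,\qquad \rho-\rho^+\ge\tau\alpha M_\delta(\Delta), \tag{7}$$

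where $\tau>0$ is fixed. Given $\theta\in(0,1)$ and $\gamma>1$, the multipliers are updated by

$$u_i^+=\min\Big\{\max\big\{v_i,\ \min\{\theta u_i,\mu/s_i\}\big\},\ \gamma\mu/s_i\Big\}, \tag{8}$$

and by the same formula with $(\psi,\lambda,\xi)$ in place of $(u,v,s)$. The method of [2] consists of three nested loops.

> **Algorithm 1** (fixed $\mu$ and $d$). While $\operatorname{res}(\mu)>\mu/10$, take a step by (5), (7), and (8). Use $\delta=0$ if $M_0$ is positive definite, and modify $H$ otherwise.
>
> **Algorithm 2** (fixed $d$). For $\mu=\mu^0,\beta\mu^0,\beta^2\mu^0,\dots$, run Algorithm 1 from the current point. Stop when its output satisfies $\operatorname{res}(0)\le\epsilon$.
>
> **Algorithm 3.** Run Algorithm 2 repeatedly, multiplying $d$ by $\nu>1$ each time, until the output satisfies $\|\xi\|\le\epsilon$. At most once, make an extra call with $f\equiv0$ and $d=1$, after which (1) may be declared infeasible.

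We assume $\beta\le1/2$ throughout. The inner tolerance $\mu/10$ is the one in Section 4 of [2]; the experiments there use $\mu$. In [2], Algorithm 2 also tests its initial point. We disregard calls that stop at this test without solving a barrier problem.

**2.2. Definitions and other preliminaries.** Let $b(\Delta)\in\mathbb R^{2m}$ have entries $\Delta s_i/s_i$, followed by entries $\Delta\xi_i/\xi_i$. We call $\|b(\Delta)\|$ the barrier norm of $\Delta$.

**Definition 1.** *A descent scheme with constant $\kappa>0$ is Algorithm 2 with Algorithm 1 replaced by any procedure of the following form. It keeps $s,\xi>0$ and stops only when it has multipliers $u,\psi>0$ with $\operatorname{res}(\mu)\le\mu/10$. Each iteration may first change $\xi$ without increasing $\rho$. It then moves from $(x,\xi)$ to $(x,\xi)+\Delta$, where*

$$\rho-\rho^+\ge\kappa\mu\|b(\Delta)\|^2. \tag{9}$$

The definition does not restrict how $\Delta$ is computed. For example, replace $H+\delta I$ by any matrix for which (6) is at least a fixed fraction of its sum over $i$. Keep $u_is_i$ and $\psi_i\xi_i$ above a fixed fraction of $\mu$. Then every step $\alpha\Delta$ accepted by (7) satisfies (9).

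Fix an even $p\ge4$. Our examples are

$$\min\ z^p\quad\text{s.t.}\quad w-z^2=0,\quad z\ge0, \tag{P}$$

$$\min\ z^p+\tfrac12(y-1)^2\quad\text{s.t.}\quad w-z^2=0,\quad z\ge0,\quad -y^p\ge0. \tag{Q}$$

With $h=w-z^2$, the constraints are $r_1=h$, $r_2=-h$, $r_3=z$, and, for (Q), $r_4=-y^p$. In both problems the origin is the only solution.

Problem (P) satisfies all three assumptions of the global convergence theorem of [2]. Its data are smooth, and $\rho$ has compact sublevel sets. To check exactness, note that a first-order point of (2) has $u_1=u_2$. If $h\ne0$, one of these would be $0$ and the other $d$, so $h=0$. Then $u_3=pz^{p-1}\ge0$ and $u_3s_3=0$ give $z=0$.

The gradients of the two constraints of (P) are linearly independent. Strict complementarity and quadratic growth fail, so the local convergence theorem of [2] does not apply.

Throughout, we write
$$\omega=\mu/d.$$
The letters $c$ and $C$ denote positive constants, and $a\asymp a'$ means $ca'\le a\le Ca'$.

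## 3. LOWER BOUNDS

In this section, constants depend only on $p,\beta,\gamma,\theta,\tau,\kappa$. Statements hold for sufficiently small $\mu$, and all estimates are uniform in $d\ge1$. We give the proofs for (Q). For (P), omit $y$ and the index 4.

We first locate the points at which an inner loop can stop. Put $S=s_1+s_2=\xi_1+\xi_2$.

**Lemma 1.** *Suppose that $s,\xi,u,\psi>0$ and $\operatorname{res}(\mu)\le\mu/10$. Then*

(i) *$z>0$, $\ 0.85\mu\le pz^p\le1.15\mu$, $\ u_3=pz^{p-1}+O(\mu)$, and $d/2\le\psi_3\le2d$;*

(ii) *$|u_1-u_2|\le\mu/10$, $\ 3.5\omega\le S\le4.5\omega$, and $u_i,\psi_i\in[0.44d,0.56d]$ for $i=1,2$;*

(iii) *$\xi_4\le2$.*

*Proof.* All products $u_is_i$ and $\psi_i\xi_i$ lie in $[0.9\mu,1.1\mu]$. Each of
$$pz^{p-1}+2z(u_1-u_2)-u_3,\qquad u_1-u_2,\qquad y-1+py^{p-1}u_4,\qquad d-u_i-\psi_i$$
is at most $\mu/10$ in absolute value.

(i) We have $|u_3-pz^{p-1}|\le\mu(1+2|z|)/10$. Suppose that $z\le0$. Since $u_3>0$, it follows that $|z|\le1$ and $u_3\le\mu$. Then $\psi_3\ge1/2$ and $s_3\le\xi_3\le2.2\mu$, which contradicts $u_3s_3\ge0.9\mu$.

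Hence $z>0$ and $u_3z\le1.1\mu$. This gives $pz^p\le\mu(1.1+z+z^2)$, so $z=O(\mu^{1/p})$. Consequently $u_3=o(1)$, $\psi_3=d-o(1)$, and $\xi_3=O(\omega)$. Thus $u_3s_3=pz^p+o(\mu)$, which proves (i).

(ii) We have $u_2=u_1+O(\mu)$, $\psi_2=\psi_1+O(\mu)$, and $u_1+\psi_1=d+O(\mu)$. So either both $u_i$ or both $\psi_i$ exceed $d/3$, and $S=O(\omega)$. Each of the four multipliers is then at least $0.9\mu/S\ge cd$. Therefore $u_2/u_1$ and $\psi_2/\psi_1$ are $1+o(1)$, and both $u_1S/\mu$ and $\psi_1S/\mu$ lie in $[1.8-o(1),2.2+o(1)]$. Taking their sum and their ratio proves (ii).

(iii) Since $y$ and $y^{p-1}u_4$ have the same sign, $0<y\le1+\mu/10$. If $\psi_4\ge1/3$, then $\xi_4=O(\mu)$. Otherwise $u_4\ge1/3$, and $\xi_4=s_4+y^p\le1+o(1)$. □

Now consider an inner loop, other than the first, with a small parameter $\mu$. Its starting point, marked by the index 0, satisfies Lemma 1 with $\bar\mu=\mu/\beta$ in place of $\mu$.

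**Lemma 2.** *We have $\rho\ge\rho^0-C\mu$ on the whole domain of $\rho$. At every point with $\rho\le\rho^0$,*

$$s_1,s_2,\xi_1,\xi_2,\xi_3\asymp\omega,\qquad z\asymp s_3\asymp\mu^{1/p},\qquad |h|\le C\omega. \tag{10}$$

*Proof.* Let $\bar u=(u_1^0,\ u_1^0,\ pz_0^{p-1},\ u_4^0)$ and $\bar\psi=de-\bar u$. By Lemma 1, all products $\bar u_is_i^0$ and $\bar\psi_i\xi_i^0$ lie in $[\bar\mu/2,3\bar\mu/2]$. For $\bar\psi_4\xi_4^0$, this uses (iii). We can write
$$\rho=\mathcal L(x)+\sum_i(\bar u_is_i-\mu\log s_i)+\sum_i(\bar\psi_i\xi_i-\mu\log\xi_i),$$
where
$$\mathcal L=f-\bar u^Tr=\big(z^p-pz_0^{p-1}z\big)+\big(\tfrac12(y-1)^2+u_4^0y^p\big).$$
The first bracket is minimized at $z_0$. The second has second derivative at least 1, and its derivative at $y_0$ is at most $\bar\mu/10$ in absolute value. Hence $\mathcal L(x)\ge\mathcal L(x^0)-\bar\mu^2/200$.

If a slack $s_i$ or $\xi_i$ equals $t$ times its starting value, its term has changed by $\mu(a(t-1)-\log t)$ for some $a\in[1/(2\beta),3/(2\beta)]$. The functions $a(t-1)-\log t$ are uniformly bounded below, and they tend uniformly to infinity as $t\to0$ or $t\to\infty$. This proves the first claim. It also shows that $\rho\le\rho^0$ forces $t\asymp1$ for every slack. Now (10) follows from Lemma 1, $z=s_3-\xi_3$, and $h=s_1-\xi_1$. □

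The next lemma converts these estimates into an iteration count. Let
$$R=\mu^{2/p}/\omega=d\,\mu^{-1+2/p}.$$

**Lemma 3.** *Let $x^0,\dots,x^T$ be the first iterates of the loop, with $pz_T^p<1.2\mu$. Suppose that, for $k<T$, there are numbers $\alpha_k\in(0,1]$ and $a_k$ such that*

$$\nabla h(x^k)^T(x^{k+1}-x^k)=\alpha_ka_k,\qquad \rho^k-\rho^{k+1}\ge c\mu\,\alpha_k(a_k/\omega)^2. \tag{11}$$

*Then $R\le CT\big(1+(\sum_{k<T}\alpha_k)^{1/2}\big)$.*

*Proof.* By Lemma 2, $\sum\alpha_ka_k^2\le C\omega^2$. Since $h$ is quadratic,
$$h(x^{k+1})=h(x^k)+\alpha_ka_k-(z_{k+1}-z_k)^2.$$
Summing, and using (10) and the Cauchy-Schwarz inequality, we get
$$\sum_{k<T}(z_{k+1}-z_k)^2\le C\omega+\sum_{k<T}\alpha_k|a_k|\le C\omega\Big(1+\big(\textstyle\sum_{k<T}\alpha_k\big)^{1/2}\Big).$$
On the other hand, $pz_0^p\ge0.85\bar\mu\ge1.7\mu$, so $z_0-z_T\ge c\mu^{1/p}$. The left side is therefore at least $c\mu^{2/p}/T$. □

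To apply Lemma 3, we write out the Newton system. In the variables $(z,w,y)$, we have $H=\operatorname{diag}(H_z,0,H_y)$, where
$$H_z=p(p-1)z^{p-2}+2(u_1-u_2),\qquad H_y\ge1.$$
Put
$$a=\Delta w-2z\Delta z=\Delta s_1-\Delta\xi_1=\Delta\xi_2-\Delta s_2.$$
The equations of (5) with index 3 give $v_3=\hat v-D\Delta z$, where
$$D=\Big(\frac{s_3}{u_3}+\frac{\xi_3}{\psi_3}\Big)^{-1},\qquad \hat v=\frac{Ds_3}{u_3}\cdot\frac{\mu}{s_3}+\frac{D\xi_3}{\psi_3}\Big(d-\frac{\mu}{\xi_3}\Big).$$
Thus $\hat v$ is a convex combination of $\mu/s_3$ and $d-\mu/\xi_3$. With $K=H_z+\delta+D$ and $g=pz^{p-1}-\hat v$, the rows of (5) for $z$ and $w$ become

$$K\Delta z+2z(v_1-v_2)=-g,\qquad v_1-v_2=\delta(a+2z\Delta z). \tag{12}$$

The minimum over $\Delta\xi_3$ of the terms with index 3 in (6) is $D\Delta z^2$. By (10), it follows that

$$K\ge0\ \text{ and }\ u_1,\psi_1\ge cd\quad\Longrightarrow\quad M_\delta(\Delta)\ge\frac{u_1}{s_1}\Delta s_1^2+\frac{\psi_1}{\xi_1}\Delta\xi_1^2\ge c\mu(a/\omega)^2. \tag{13}$$

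In that case (7) implies (11).

**Lemma 4.** *Let $\theta\le1/2$ and $\beta\gamma\ge3$. At every iterate of Algorithm 1 in the loop, $M_0$ is positive definite, $K>0$, and $u_1,\psi_1\ge0.4d$. Moreover, $\Delta z\le-c\mu^{1/p}$ whenever $pz^p\ge1.2\mu$.*

*Proof.* We first show by induction that

$$u_i,\psi_i\in[0.4d,0.6d]\ \ (i=1,2),\qquad |u_1-u_2|\le\bar\mu/10,\qquad 3\omega\le S\le5\omega/\beta. \tag{14}$$

This holds at the start by Lemma 1. Given (14) and (10), we have $H_z\asymp\mu/z^2$. Every term of $M_0$ is then nonnegative. If $M_0(\Delta)=0$, then $\Delta z,\Delta y,\Delta\xi,\Delta s$ vanish, and hence so does $\Delta w$. So $M_0$ is positive definite, $\delta=0$, and the step does not increase $\rho$.

By (12), $v_1=v_2$. Writing $\Delta S=\Delta\xi_1+\Delta\xi_2$, we obtain
$$\Delta S=\sum_{i=1}^2\frac{\mu-s_iv_1}{u_i}=\sum_{i=1}^2\frac{\mu-\xi_i(d-v_1)}{\psi_i}.$$
Call the multipliers balanced if $u_2=u_1$ and $\psi_1=\psi_2=d-u_1$. In that case these two linear equations give

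$$\Delta S=4\omega-S,\qquad v_1-\frac d2=\Big(1-\frac{4\omega}{S}\Big)\Big(u_1-\frac d2\Big). \tag{15}$$

So $S^+$ lies between $S$ and $4\omega$, and $v_1\in[0.4d,0.6d]$.

At the first iterate, the multipliers are balanced up to a relative error $o(1)$. The quantities $s_i/\omega$, $\xi_i/\omega$, $u_i/d$, $\psi_i/d$, for $i=1,2$, lie in a fixed compact subset of $(0,\infty)$. Hence (15) holds with errors $o(\omega)$ and $o(d)$. The stricter bounds of Lemma 1(ii) absorb these errors.

In either case,
$$\theta u_i\le0.3d\le v_1\le0.6d\le\beta\gamma d/5\le\gamma\mu/S\le\gamma\mu/s_i\qquad(i=1,2).$$
Thus (8) gives $u_1^+=u_2^+=v_1$. In the same way, $\psi_1^+=\psi_2^+=d-v_1$. The new multipliers are balanced, and (14) persists.

We turn to the index 3. By Lemma 1, (8), and (10), we always have $u_3=O(\mu/z)$. Hence $D\le u_3/s_3=O(\mu/z^2)$ and $K\asymp\mu/z^2$. Using (10), choose a constant $c_1\le1/2$ such that $\mu/\xi_3\ge c_1d$ at all iterates. Initially $\psi_3\ge c_1d$. Whenever this inequality holds,
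$$\hat v=\mu/s_3+O(dD\xi_3/\psi_3)=\mu/s_3+O(\mu\omega/z^2)=(1+o(1))\,\mu/z.$$
Then $\Delta z=-g/K=O(z)$ and $v_3=O(\mu/z)=o(1)$. So $\lambda_3\ge d/2$, and (8) gives $\psi_3^+\ge\min\{\lambda_3,\mu/\xi_3\}\ge c_1d$.

The estimate for $\hat v$ therefore holds at every iterate. If $pz^p\ge1.2\mu$, it gives $g\ge0.1\mu/z$, and so $\Delta z\le-cz$. □

**Theorem 1.** *Let $\beta\le1/2$, $\theta\le1/2$, and $\beta\gamma\ge3$. There are $c,\epsilon_0>0$ with the following property. For $d\ge1$ and $\epsilon<\min\{\epsilon_0,\mu^0/2\}$, Algorithm 2 of Section 2.1, applied to (P) or (Q), takes at least*
$$c\,d\,\epsilon^{-1+2/p}$$
*Newton steps, for every starting point and every choice of steplengths satisfying (7).*

*Proof.* We may assume that all inner loops end. The output of a loop with parameter $\bar\mu>2\epsilon$ has $\operatorname{res}(0)\ge0.9\bar\mu>\epsilon$. Hence a loop, other than the first, is run with $2\beta\epsilon<\mu\le2\epsilon$.

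In this loop, let $T$ be the first index with $pz_T^p<1.2\mu$. It exists by Lemma 1. By Lemma 4,
$$c\mu^{1/p}\sum_{k<T}\alpha_k\le z_0-z_T\le C\mu^{1/p},$$
so $\sum_{k<T}\alpha_k\le C$. Lemma 4 and (13) give (11). By Lemma 3, $T\ge cR\ge c\,d\,\epsilon^{-1+2/p}$. □

The defaults of [2] are $\beta=\theta=0.1$ and $\gamma=1000$, so the theorem applies to them. The bound is proportional to $d$ even though the penalty for (P) is exact for every $d>0$.

We next allow the Hessian to be shifted at will. The only requirement is a margin: half of the shift must already give positive definiteness.

**Lemma 5.** *Suppose that each step in the loop uses (5), (7), and (8) with an arbitrary $\delta\ge0$ for which $M_{\delta/2}$ is positive definite. Then $K>0$ and $u_1,\psi_1\ge cd$ at every step.*

*Proof.* Evaluate $M_{\delta/2}$ at $\Delta z=1$, $\Delta w=2z$, and the minimizing $\Delta\xi_3$, with all other entries zero. This gives $H_z+D+\frac\delta2(1+4z^2)>0$. Since $z$ is small, $K>\delta/4$. Solving (12), we find
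$$v_1-v_2=\frac{\delta K}{K+4z^2\delta}\,a-\frac{2z\delta g}{K+4z^2\delta}.$$
By (10), $g=O(d)$. The last term is thus at most $8z|g|=o(d)$ in absolute value, and

$$a\ge0\ \Rightarrow\ v_2\le v_1+o(d),\qquad a\le0\ \Rightarrow\ \lambda_2\le\lambda_1+o(d). \tag{16}$$

Now measure multipliers in units of $d$, and measure slacks and $a$ in units of $\omega$. In the equations with indices 1 and 2, this amounts to taking $\mu=d=1$. By (10), there is a constant $\sigma\in(0,1/4]$ with $s_1,s_2,\xi_1,\xi_2\le1/\sigma$. For $i=1,2$, (8) gives

$$u_i^+\ge\min\{\max\{v_i,\theta u_i\},\sigma\},\qquad \psi_i^+\ge\min\{\max\{\lambda_i,\theta\psi_i\},\sigma\}. \tag{17}$$

Since $v_1+\lambda_1=1$, we always have $\max\{u_1,\psi_1\}\ge\sigma$.

Call a step bad if $u_1\le\sigma/5$ and $v_1\le\sigma/2$. At a bad step, $\psi_1\ge\sigma$ and $\lambda_1>0$. Thus (5) gives $\Delta s_1\ge5/(2\sigma)$ and $\Delta\xi_1\le1/\sigma$, so $a\ge3/(2\sigma)$. By (16), $v_2\le\sigma$. Hence $\Delta s_2\ge0$ and $\lambda_2\ge\sigma$, and therefore $a\le\Delta\xi_2\le1/\psi_2$. It follows that $\psi_2<\sigma$ at a bad step, whereas $\psi_2^+\ge\sigma$ by (17). So no two consecutive steps are bad.

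Suppose that $u_1^{k+1}<\theta^2\sigma/5$. By (17), step $k$ is bad and $u_1^k<\theta\sigma/5$. Since $u_1^0\ge0.44$, we have $k\ge1$, and (17) shows that step $k-1$ is bad as well. This contradiction proves the bound on $u_1$. Exchanging $(s,u,v,a)$ with $(\xi,\psi,\lambda,-a)$ proves the bound on $\psi_1$. □

**Theorem 2.** *Let $\beta\le1/2$. Consider either (a) Algorithm 2 with arbitrary shifts $\delta\ge0$ for which $M_{\delta/2}$ is positive definite, or (b) any descent scheme. There are $c,\epsilon_0>0$ such that, for $d\ge1$ and $\epsilon<\min\{\epsilon_0,\mu^0/2\}$, every run on (P) or (Q) takes at least*
$$c\,\big(d\,\epsilon^{-1+2/p}\big)^{2/3}$$
*iterations.*

*Proof.* Choose the loop and $T$ as in Theorem 1. In case (a), (11) follows from Lemma 5 and (13). In case (b), we have $|a|=|\Delta s_1-\Delta\xi_1|\le C\omega\|b\|$ by (10), so (9) gives (11) with $\alpha_k=1$. Since $\sum_{k<T}\alpha_k\le T$, Lemma 3 yields $R\le CT^{3/2}$. □

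## 4. AN UPPER BOUND WITH THE OPTIMAL EXPONENT

We now construct a descent scheme that attains the exponent $2/3$. It uses three known devices: exact minimization over the relaxation variables [5], [8], a regularized model in the spirit of [15], and a stopping test based on the multipliers of the Newton system [10].

**Assumption 1.** *The functions $f$ and $r$ are real analytic on $\mathbb R^n$.*

**Assumption 2.** *The iterates $x^k$ lie in a given closed ball $B$.*

Let $B'$ be the concentric ball whose radius is larger by 1. In this section, constants depend only on $f,r,B,\mu^0,\beta$. Note that $\omega\le\mu\le\mu^0$.

For fixed $x$, the function $\rho(x,\cdot)$ has a unique minimizer, characterized by $\mu/s_i+\mu/\xi_i=d$. We call the resulting point *centered*. At a centered point with $x\in B$, we have $\omega<s_i,\xi_i\le C$. We set $u_i=\mu/s_i\in(0,d)$ there, so that $\|H\|\le Cd$. For a direction $\Delta$, write $b=b(\Delta)$ and
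$$q=\|\Delta x\|/\sqrt\omega,\qquad |\Delta|^2=\|b\|^2+q^2,$$
$$L(\Delta)=\frac1\mu\Big(\nabla\rho^T\Delta+\tfrac12\Delta x^TH\Delta x\Big),\qquad E(\Delta)=\|b\|^2+q^4+\omega q^2.$$

**Lemma 6.** *There are $c_0,C_0>0$ such that a step with $|\Delta|\le c_0$ from a centered point with $x\in B$ multiplies each $s_i$ and $\xi_i$ by a factor in $[1/2,3/2]$, has $\|\Delta x\|\le1$, and satisfies*
$$(\rho^+-\rho)/\mu\le L(\Delta)+C_0E(\Delta).$$

*Proof.* For small $c_0$, we have $\|\Delta x\|\le1$. Taylor's theorem on $B'$ gives $s_i^+/s_i=1+b_i+\zeta_i$, where
$$\zeta_i=\frac{u_i}{2\mu}\Delta x^T\nabla^2r_i\,\Delta x+O(\sqrt\omega\,q^3)=O(q^2).$$
Also $\xi_i^+/\xi_i=1+b_{m+i}$. This proves the claim about the slacks.

The third-order remainder of $f/\mu$ is $O(\sqrt\omega\,q^3)$ as well. Using $-\log(1+t)\le-t+t^2$ for $|t|\le1/2$, we get
$$(\rho^+-\rho)/\mu\le L(\Delta)+C\big(\|b\|^2+q^4+\sqrt\omega\,q^3\big).$$
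Finally, $2\sqrt\omega\,q^3\le q^4+\omega q^2$. □

With $\Lambda=(\mu^0/\omega)^{1/3}\ge1$, we measure stationarity by
$$\chi(x,\xi)=\frac1\mu\min_{u+\psi=de}\Big\{\|\nabla f-A^Tu\|+\Lambda\big\|(Us-\mu e,\ \Psi\xi-\mu e)\big\|\Big\}.$$
If $\chi\le1/10$, the minimizing multipliers are positive and give $\operatorname{res}(\mu)\le\mu/10$. Let $C_1=C_0+1$.

> **Algorithm 4** (replaces Algorithm 1). Center the current point. Add to it a global minimizer $\Delta$ of $L+C_1E$ over $|\Delta|\le c_0$. Stop if $\chi\le1/10$ at the new point, and otherwise repeat.

Let $\pi=(\rho-\rho^+)/\mu$ be the scaled decrease due to the step $\Delta$. The minimum of the model is at most zero, so Lemma 6 gives

$$\pi\ge E(\Delta)-\big(L(\Delta)+C_1E(\Delta)\big)\ge E(\Delta)\ge\|b\|^2. \tag{18}$$

Thus Algorithm 4 defines a descent scheme with $\kappa=1$.

**Lemma 7.** *Let $\chi$ and $\chi^+$ be the values at the centered point and at the new point.*

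(i) *If $|\Delta|<c_0$, then $\chi^+\le C(\omega^{-1/2}\pi^{3/4}+\omega^{-1/3}\pi^{1/2})$.*

(ii) *If $|\Delta|=c_0$, then $\pi\ge c$ and $\chi\le C\omega^{-1/2}\pi$.*

*Proof.* (i) Put
$$v_i=\frac\mu{s_i}(1-2C_1b_i),\qquad \lambda_i=\frac\mu{\xi_i}(1-2C_1b_{m+i}),\qquad \delta=C_1d(4q^2+2\omega).$$
The gradient of the model vanishes at $\Delta$. This says that $v+\lambda=de$ and $(H+\delta I)\Delta x-A^Tv=-\nabla f$. We also have $\|v-u\|\le Cd\|b\|$ and $\|v\|\le Cd$. By Taylor's theorem,
$$\nabla f(x^+)-A(x^+)^Tv=\big(H(x,v)-H(x,u)-\delta I\big)\Delta x+O(d\|\Delta x\|^2).$$
The norm of this vector, divided by $\mu$, is at most
$$C\big(\omega^{-1/2}(\|b\|q+q^3)+\omega^{1/2}q+q^2\big).$$
Moreover, $v_is_i^+/\mu-1$ and $\lambda_i\xi_i^+/\mu-1$ are $O(\|b\|+q^2)$. By (18), each of $\|b\|$, $q^2$, and $\omega^{1/2}q$ is at most $\pi^{1/2}$. Using $(v,\lambda)$ in the definition of $\chi^+$ proves (i).

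(ii) On the boundary $E\ge c$, so $\pi\ge c$. Let $G$ be the maximum of $-\nabla\rho^T\Delta'/\mu$ over $|\Delta'|\le1$. The nonlinear terms of the model are bounded on $|\Delta'|\le c_0$, so its minimum is at most $-c_0G+C$. By (18), $G\le C(\pi+1)\le C\pi$.

The norm $|\cdot|$ comes from an inner product. Hence there is a vector $(\eta,\zeta)\in\mathbb R^{2m+n}$ of length $G$ such that
$$\nabla\rho^T\Delta'/\mu=\eta^Tb(\Delta')+\zeta^T\Delta x'/\sqrt\omega\qquad\text{for all }\Delta'.$$
The multipliers $v_i=\mu(1+\eta_i)/s_i$ and $\lambda_i=\mu(1+\eta_{m+i})/\xi_i$ then satisfy $v+\lambda=de$ and $\nabla f-A^Tv=\mu\zeta/\sqrt\omega$. So $\chi\le(\omega^{-1/2}+\Lambda)G\le C\omega^{-1/2}\pi$. □

Lemma 7 says that a step with a small decrease has a nearly stationary endpoint. We now show that such points occupy only a short range of values of $\rho$. This is a quantitative Sard estimate in the sense of Yomdin [18]. The proof adapts the curve argument of Kurdyka [12] to the barrier norm.

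We use the following published facts. The structure $\mathbb R_{\rm an,exp}$ is o-minimal [7]. In it, semialgebraic sets, the logarithm, and restrictions to closed balls of functions analytic on $\mathbb R^n$ are definable. Two consequences of o-minimality are needed [6, Chapters 3, 6, and 7]:

- Every definable family of nonempty sets has a definable selection.
- For a definable family of real functions of one variable, there is a number $N$ such that the domain of each member splits into at most $N$ points and open intervals, on each of which the member is $C^1$ and monotone (possibly constant).

By Lemma 6, both endpoints of every step lie in
$$Y=\{(x,\xi):x\in B',\ \omega/2\le s_i,\xi_i\le C_2\ \text{for all }i\}$$
for a suitable constant $C_2$.

**Lemma 8.** *For every $\Gamma>0$, the set $V$ of values of $\rho/\mu$ on $Z=\{(x,\xi)\in Y:\chi\le\Gamma\}$ is a union of at most $C$ points and intervals, of total length at most $C\Gamma$.*

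*Proof.* The sets $Z$ and functions $\rho/\mu$ form a definable family with parameters $(\mu,d,\Gamma)$. For $t\in V$, select definably a point $(x(t),\xi(t))\in Z$ at which $\rho/\mu=t$. Split $V$ into at most $C$ points and open intervals on which all $x_j(t)$, $s_i(t)$, and $\xi_i(t)$ are $C^1$ and monotone.

Whenever $u+\psi=de$, we have the identity
$$\nabla\rho^T\Delta=(\nabla f-A^Tu)^T\Delta x+(Us-\mu e,\ \Psi\xi-\mu e)^Tb(\Delta).$$
On one of the intervals, apply it to $\Delta=(\dot x,\dot\xi)$ and the multipliers that attain $\chi$. We get
$$1\le\Gamma\Big(\sum_j|\dot x_j|+\frac1\Lambda\sum_i\Big(\frac{|\dot s_i|}{s_i}+\frac{|\dot\xi_i|}{\xi_i}\Big)\Big).$$
Now integrate. By monotonicity, the length of the interval is at most
$$\Gamma\big(n\operatorname{diam}B'+2m\Lambda^{-1}\log(2C_2/\omega)\big)\le C\Gamma.\qquad□$$

**Theorem 3.** *Let Assumptions 1 and 2 hold, with $d\ge1$ and $0<\epsilon\le1$. Then Algorithm 2, with Algorithm 4 as its inner loop, reaches $\operatorname{res}(0)\le\epsilon$ in at most $C(d/\epsilon)^{2/3}$ iterations. The constant depends only on $f,r,B,\mu^0,\beta$.*

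*Proof.* Fix $\mu$, and consider the steps after which the inner loop does not stop. They have $\chi^+>1/10$. With $t=\pi\omega^{-2/3}$, the bound in Lemma 7(i) reads $\chi^+\le C(t^{3/4}+t^{1/2})$. So $t\ge c$ in case (i), and the same is true in case (ii). It follows that each of these steps has $\pi\ge c\omega^{2/3}$ and has an endpoint at which
$$\chi\le C\omega^{-1/2}(\pi^{3/4}+\pi).$$
Since $|\rho|/\mu\le C/\omega$ on $Y$, we also have $\pi\le C/\omega$.

Group the steps according to the dyadic interval $[P,2P)$ that contains $\pi$. There are $O(1+|\log\omega|)$ groups. Since $\rho$ never increases, the values of $\rho/\mu$ at the initial points of the steps in one group are at least $P$ apart. The same holds for their final points. Lemma 8, with $\Gamma=C\omega^{-1/2}(P^{3/4}+P)$, shows that the group has at most
$$C(1+\Gamma/P)\le C\omega^{-1/2}(P^{-1/4}+1)$$
members. Summing over the groups, the loop takes at most
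$$C\omega^{-1/2}\big(\omega^{-1/6}+1+|\log\omega|\big)\le C\omega^{-2/3}$$
iterations.

Its output has $\operatorname{res}(0)\le(\sqrt{2m}+1)\mu$, so only parameters $\mu\ge c\epsilon$ are used. Summing $C(d/\mu)^{2/3}$ over this geometric sequence completes the proof. □

For fixed $d$ and a fixed starting point, the iterates of any descent scheme on (P) lie in a ball independent of $\epsilon$. Indeed, Lemma 2 covers all loops with small $\mu$, and the finitely many earlier loops stay in compact sublevel sets. Since $p$ is arbitrary, Theorem 2 shows that no descent scheme satisfies Theorem 3 with a smaller exponent of $1/\epsilon$.

## 5. BEHAVIOR NEAR A NONKKT OPTIMUM

The solution of (Q) is not a KKT point, since the condition $y-1+py^{p-1}u_4=0$ fails at $y=0$. It is a strict minimizer, so Theorem 3 of [2] provides penalty solutions that converge to it. We now bound the work needed to follow them.

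**Theorem 4.** *Apply Algorithm 3 to (Q), with initial $d\ge1$ and sufficiently small $\epsilon$, and suppose that it returns a solution. With the parameters of Theorem 1, it takes at least $c\,\epsilon^{-2+3/p}$ Newton steps. If Algorithm 2 is replaced by any method covered by Theorem 2, it takes at least $c\,\epsilon^{-4/3+2/p}$ iterations.*

*Proof.* At the returned point, $s_4>0$ gives $y^p<\xi_4\le\epsilon$. The test $\operatorname{res}(0)\le\epsilon$ gives $|y-1+py^{p-1}u_4|\le\epsilon$, so $p\,\epsilon^{1-1/p}u_4\ge1/2$. It also gives $d\ge u_4-\epsilon$. The last call to Algorithm 2 therefore has $d\ge c\,\epsilon^{-1+1/p}$. Apply Theorems 1 and 2 to that call. □

There is a corresponding upper bound when the penalty objective stays bounded.

**Theorem 5.** *Let Assumptions 1 and 2 hold, and run Algorithm 3 with a fixed initial $d\ge1$ and with Algorithm 4 as the inner loop. Suppose that $f(x)+d\,e^T\xi\le F$ at the output of every penalty problem, where $F$ is independent of $d$ and $\epsilon$. Then Algorithm 3 stops after $O(\epsilon^{-4/3})$ iterations.*

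*Proof.* Each output has $\|\xi\|\le(F-\min_Bf)/d$, so only values $d=O(1/\epsilon)$ are used. Sum the bound of Theorem 3 over this geometric sequence. The call with $f\equiv0$ adds $O(\epsilon^{-2/3})$ iterations. □

## 6. COMPARISON WITH A METHOD WITHOUT RELAXATION

Problem (P) is easy for a primal-dual method that keeps the equality and allows it to be violated along the way. With multipliers $t$ for the equality and $u$ for the bound, such a method applies Newton's method to

$$pz^{p-1}+2zt-u=0,\qquad t=0,\qquad w-z^2=0,\qquad zu=\mu. \tag{19}$$

At each iteration, we let $\mu=\sigma zu$ for any $\sigma\in[0,0.8]$. This is the range of the LOQO rule quoted in [2, Section 6.6] when its leading factor is $0.1$.

**Lemma 9.** *Start with $t=0$, $z>0$, and $0<u\le pz^{p-1}$; for example, take $z=u=1$. Then full Newton steps on (19) keep $z,u>0$ and reduce the KKT residual of (P) below $\epsilon$ in $O(\log(1/\epsilon))$ iterations.*

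*Proof.* The multiplier $t$ stays zero. Let $\phi=u/(pz^{p-1})\in(0,1]$. The Newton equations give
$$z^+=(1-\ell)z,\qquad u^+=pz^{p-1}\big(1-(p-1)\ell\big),\qquad \ell=\frac{1-\sigma\phi}{p-1+\phi}\in\Big[\frac1{5p},\frac1{p-1}\Big).$$
By Bernoulli's inequality, $0<u^+\le p(z^+)^{p-1}$, so the hypothesis persists. Also $w^+-(z^+)^2=-\ell^2z^2$. Hence $z$, $u$, and the constraint violation tend to zero geometrically. □

## 7. CONCLUSION

Under the hypotheses of its global convergence theorem, the method of [2] need not converge linearly, even on a polynomial problem in two variables. The results lead to the following observations.

- No line search removes the slowdown, and on (P) the lower bound grows in proportion to the penalty parameter.
- Other inner iterations can help, but only up to a point. For analytic problems with bounded iterates, $2/3$ is the best exponent available to a descent scheme.
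- At a nonKKT optimum, the growth of $d$ compounds the cost. The exponent in our lower bound approaches $2$ for the original method and $4/3$ for descent schemes.

The lower bounds do not cover second-order corrections, nonmonotone acceptance tests, or the quadratic barrier update of [2, Section 4]. Theorem 4 uses the fact that Algorithm 3 raises all penalty parameters together. Theorem 3 counts iterations, and it does not bound the arithmetic needed to minimize each model.
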